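# Inactive Constraints and the Convergence of Cutting Planes for Complementarity-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many inactive constraints a cutting plane method for the bounded, feasible *complementarity-constrained optimization problem* (CCOP) must consult in order to converge. In each round, the method we study adds every inequality implied by complementarity, the bounds, the constraints and cuts active at the optimal vertex, and any $k$ further rows of the original system. The number $k$ may depend on $q$, the least number of cuts in a basis of that vertex. The method converges on all instances if and only if $k\ge 2^{q-2}$ whenever $q\ge2$. For a single complementary pair the exact threshold is $q-1$, and we find it for every number of pairs. Below the threshold there are instances with nonnegative data on which the method closes an arbitrarily small fraction of the gap. In particular, no fixed $k$ suffices.

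**Keywords** complementarity · special ordered set · cutting plane method · corner relaxation · inactive constraint · Helly number

## 1 Introduction

A *complementarity* constraint, or *special ordered set of type 1* (SOS1), forbids two variables of a given set to be nonzero together. Cuts for it are derived from a relaxation that retains part of the linear system. The customary choice is the part that is active at the optimal vertex. Every cut read from the optimal tableau is of this kind, and knapsack cuts are usually separated from active rows.

De Farias, Kozyreff, and Zhao [10] found that this custom is costly. Their best results came from separating over all knapsacks, and about 40% of the SOS1 cuts they added came from inactive ones. This raises the question of how much of the inactive system a separation routine has to see.

We answer it exactly for a routine that produces all the valid inequalities of the relaxations it looks at. The answer does not depend on the number of rows or on the dimension. It is governed by the number of cuts in the basis. With one complementary pair, each cut after the first has to be matched by one inactive row. With many pairs, each further cut doubles the number of rows required. If the routine is allowed one row fewer, it may stall far from the optimum.

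### 1.1 Notation, Cutting Plane Approach, and Assumptions

CCOP is the problem of maximizing $cx$ over $x\in\mathbb R^d$ subject to

$$Ax\le\beta, \tag{1}$$

$$\{x_{i1},\dots,x_{in_i}\}\text{ is SOS1},\quad i=1,\dots,m, \tag{2}$$

$$0\le x\le u. \tag{3}$$

The sets in (2) partition the variables and may be singletons. A *row* is an inequality of (1), and an equation is a pair of rows. Let $X$ be the set defined by (2) and (3), $P$ the polytope defined by (1) and (3), and $S=P\cap X$. We assume that:

**Assumption 1.** $u$ is finite.

**Assumption 2.** $S\neq\emptyset$.

The optimal value is $z^*$. For a set $J$ of rows, $P_J$ is the set of points that satisfy them.

For a point $v$ of a polytope $Q$, let $T(Q,v)=v+\operatorname{cone}(Q-v)$. This is the set defined by the inequalities of $Q$ that are active at $v$. Our polytopes of interest are

$$K(Q,v,J)=\operatorname{conv}\big(T(Q,v)\cap P_J\cap X\big). \tag{4}$$

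For $v\in P$, let $q(v)$ be the dimension of the smallest face of $P$ containing $v$. The constraints of $P$ active at $v$ have rank $d-q(v)$. So, if $v$ is a vertex after cuts are added, $q(v)$ is the least number of cuts in a basis of $v$.

**Definition 1** A *budget* is a function $k:\mathbb Z_+\to\mathbb Z_+$. The *method with budget $k$* starts from $Q_0=P$. In round $t$ it picks an optimal vertex $v_t$ of $Q_t$, of value $z_t$. If $v_t\in X$, it stops. Otherwise it sets

$$Q_{t+1}=Q_t\cap\bigcap_{|J|\le k(q(v_t))}K(Q_t,v_t,J). \tag{5}$$

A run *converges* if it stops or $z_t\to z^*$. □

Budget 0 gives all tableau cuts for (2) and all cuts from active knapsacks. Budget 1 also gives all facets of all the SOS1 knapsack polytopes used in [10].

For $\rho\ge1$, let $\kappa(0,\rho)=\kappa(1,\rho)=0$ and

$$\kappa(q,\rho)=2^{\mu-1}(q-\mu),\qquad \mu=\min\{\rho,q-1\},\quad q\ge2. \tag{6}$$

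**Theorem 1** *Let $\rho\ge1$. Every run of the method with budget $k$ converges, on every CCOP satisfying Assumptions 1 and 2 and $\sum_i(n_i-1)\le\rho$, if and only if $k(q)\ge\kappa(q,\rho)$ for all $q$.*

Note that $\kappa(q,1)=q-1$ for $q\ge1$, and $\kappa(q,\rho)=2^{q-2}$ for $\rho\ge q-1\ge1$. The instances that prove necessity have only SOS1s of size at most two.

Three features of the model delimit the result. As in [10], the inactive constraints consulted are original rows: inactive cuts stay in the relaxation, but are not used for separation. Necessity is proved for methods that add all the cuts implied by the active constraints, and not for methods that withhold some of them. Finally, we count rows, and make no claim about the time needed to separate over (4).

### 1.2 Previous Work

Facets of the SOS1 knapsack polytope were given in [9,10,11]. Cuts from the active constraints go back to Gomory [13], Balas [3], and, for complementarity, Ibaraki [16]. Balas and Margot [5] proposed strengthening them by intersecting the cone with inactive hyperplanes. Their relaxations are the closest in spirit to (4).

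Finite algorithms were given by Gomory [13] for an integer-valued objective, by Jeroslow [17] for facial disjunctive programs, and by Balas et al. [4] for mixed 0-1 programs. See also Jörg [18], and Bhardwaj and Narayanan [7]. The algorithms of [4,17] may use all rows to derive one cut. Split cuts come from bases, possibly infeasible ones [1,6], so $d$ rows at a time suffice for one binary variable. Theorem 1 shows that convergence needs only $q-1$.

Failures of convergence are known for particular cut families, see Sen and Sherali [21], Gurlitz and Jacobsen [14], and Owen and Mehrotra [20]. Cook et al. [8] showed that split cuts need not converge finitely. Those examples restrict the type of cut, whereas (4) allows every valid inequality. We know of no earlier result that determines the number of inactive rows needed.

Our sufficiency proof combines the compactness argument of Kelley [19] with a Helly-type bound. That bound is the complementarity analogue of the Helly numbers of Doignon [12], Hoffman [15], and Averkov and Weismantel [2].

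Section 2 proves sufficiency. Section 3 constructs the instances for necessity, and Section 4 analyzes separation on them. Section 5 makes their data nonnegative. Section 6 gives conclusions and open questions.

## 2 Polyhedral Results

For $\delta,\rho\ge0$ let $h(\delta,\rho)=2^\mu(\delta-\mu+1)$, where $\mu=\min\{\delta,\rho\}$. This function is nondecreasing in $\rho$, and $h(\delta,\rho)=2h(\delta-1,\rho-1)$ for $\delta,\rho\ge1$. Also, $\kappa(q,\rho)=h(q-2,\rho-1)$ for $q\ge2$.

**Proposition 1** *Let $C$ be convex, of dimension at most $\delta$. Let $Z$ be defined by SOS1 constraints with $\sum_i(n_i-1)\le\rho$. If no point of $C\cap Z$ satisfies (1), then $C\cap Z\cap P_J=\emptyset$ for some $J$ with $|J|\le h(\delta,\rho)$.*

*Proof* We use induction on $\rho$. If all the sets are singletons, Helly's theorem in the affine hull of $C$ gives $|J|\le\delta+1=h(\delta,0)$.

Otherwise take $i$ with $n_i\ge2$, and obtain $Z'$ from $Z$ by making $x_{i1}$ a singleton. Put

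$$C_1=C\cap\{x_{i1}=0\},\qquad C_2=C\cap\{x_{i2}=\dots=x_{in_i}=0\}.$$

Then $C\cap Z=(C_1\cup C_2)\cap Z'$. If $C_1=C$ or $C_2=C$, then $h(\delta,\rho-1)$ rows suffice. If not, both sets have dimension at most $\delta-1$. For $\delta=0$ they are empty. For $\delta\ge1$, $2h(\delta-1,\rho-1)$ rows suffice. □

Let $F_t$ be the affine hull of the smallest face of $P$ containing $v_t$. The constraints of $P$ active at $v_t$ are valid for $T(Q_t,v_t)$, and $F_t$ is the set where they all hold with equality. Hence $K(Q_t,v_t,J)\cap F_t$ is a face of $K(Q_t,v_t,J)$, possibly empty. It equals the convex hull of $T(Q_t,v_t)\cap P_J\cap X\cap F_t$.

We now prove sufficiency under a condition weaker than (5). The distance to the empty set is infinite.

**Theorem 2** *Suppose that $\sum_i(n_i-1)\le\rho$. Let $P=Q_0\supseteq Q_1\supseteq\cdots$ be polytopes containing $S$, with optimal vertices $v_t$ and values $z_t$. Suppose that*

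$$\operatorname{dist}(v_t,\,Q_{t+1}\cap F_t)\ge\operatorname{dist}\big(v_t,\,K(Q_t,v_t,J)\cap F_t\big) \tag{7}$$

*whenever $|J|\le\kappa(q(v_t),\rho)$. Then $z_t\to z^*$.*

*Proof* Suppose that $z_t\downarrow\bar z>z^*$. Pass to a subsequence on which $F_t=F$ is constant, of dimension $q$, and $v_t\to v$. The point $v$ lies in $F$ and in every $Q_t$. Since $cv=\bar z$, it is not in $X$. So $v_{ij}>0$ and $v_{ij'}>0$ for some $i$ and $j\ne j'$.

We choose $c_t$ so that $c_tx\le c_tv_t$ on $T(Q_t,v_t)\cap F$. If $q=0$, or if $c$ is not constant on $F$, take $c_t=c$. Otherwise take a unit vector parallel to $F$ that supports $Q_t\cap F$ at its vertex $v_t$. We may assume that $c_t\to c'$.

Let $L=F\cap\{c'x=c'v\}$. It has dimension $\max\{q-1,0\}$. Moreover, $cx=\bar z$ on $L$, so $L\cap S=\emptyset$.

Let $C$ consist of the points of $L$ that satisfy (3) and $x_{il}=0$ for all $l\ne j$. Since $v\in L$ and $v_{ij'}>0$, the set $C$ is empty for $q\le1$ and has dimension at most $q-2$ otherwise. Apply Proposition 1 to $C$ and the SOS1s other than $i$. It gives $J$ with $|J|\le\kappa(q,\rho)$ and $C\cap X\cap P_J=\emptyset$. Consequently,

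$$x_{ij}=0\quad\text{on } L\cap X\cap P_J.$$

Since $v\in Q_{t+1}\cap F$, condition (7) gives points of $K(Q_t,v_t,J)\cap F$ that tend to $v$. Each is a convex combination of $d+1$ points of $F\cap X\cap P_J$ with $c_tx\le c_tv_t$. As $X$ is compact, $v$ is a convex combination of points of $F\cap X\cap P_J$ with $c'x\le c'v$. Those of positive weight lie in $L$. So $v_{ij}=0$, a contradiction. □

Condition (7) can be met with one cut per round. Take the $J$ that maximizes its right-hand side, take a deepest cut within $F_t$, and lift it from that face to $K(Q_t,v_t,J)$.

A larger budget gives the exact value in finite time.

**Proposition 2** *If $\sum_i(n_i-1)\le\rho$ and $k(q)\ge h(q,\rho)$ for all $q$, then $z_t=z^*$ after finitely many rounds.*

*Proof* Apply Proposition 1 to the points of $F_t$ that satisfy (3) and $cx>z^*$. For the resulting $J$, we have $cx\le z^*$ on $K(Q_t,v_t,J)\cap F_t$. So the sets $F_t$ of the rounds with $z_t>z^*$ are distinct, and $P$ has finitely many faces. □

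## 3 Problems and Instances

The optimum of our instances cycles through sixteen $q$-dimensional faces of $P$. At each visit, $q$ cuts meet at the optimum. The active constraints and one binary variable then produce smaller copies of these cuts, which take over in the next two rounds. Two initial rounds start the process.

In this section we build an auxiliary system with this behavior. Section 4 turns it into a CCOP.

### 3.1 Variables and Cuts

Fix integers $q\ge2$, $1\le\mu\le q-1$, and $D\ge1$. Let

$$n=q-1-\mu,\qquad r=\frac9{10},\qquad \nu=\frac1{4(n+1)^2},\qquad \Lambda=\frac{D+100}{\nu}.$$

We will use $20r^{16}<4$ and $\Lambda\ge4(D+100)$.

The *phase* of round $t$ is $\langle t\rangle=t$ for $t\le17$, and $\langle t\rangle=\langle t-16\rangle$ afterwards. So phases 0 and 1 occur only once.

The variables $x=(\eta,y,\omega,\xi,\pi)$ range over the following box $\mathcal B$:

- $\eta\in[-2\Lambda,2\Lambda]$, the objective;
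- $y\in[0,1]^\mu$, which will be binary;
- $\omega\in\mathbb R^n$, with $|\omega_l|\le 1/(2(n+1))$;
- $\xi_{ij}\in[-1000,1000]$, for $2\le i\le17$ and $0\le j\le q-1$;
- $\pi_i\in[0,1]$, for $0\le i\le17$.

We always require $\sum_i\pi_i=1$. Let $Y$ be the $(q-1)$-dimensional box of $(y,\omega)$, and $o$ its center. For $t\ge2$, write $\xi_{tj}$ for $\xi_{\langle t\rangle j}$, and $\bar\xi_t$ for the average of $\xi_{t1},\dots,\xi_{t,q-1}$.

The *successors* of $t$ are the expressions $r^2\xi_{t+2,j}$ for $j\ge1$ and, if $t\ge1$, also $r\xi_{t+1,0}$. The cuts of round $t$ will be $U\ge0$ for $U\in\mathcal U_t$, where

$$\mathcal U_t=\{r^t\chi-\eta:\ \chi\text{ is a successor of }t\},$$

except that $\mathcal U_0$ also contains $17+\pi_1-\eta$. Thus, for $s\ge2$, the cut $\eta\le r^s\xi_{sj}$ appears in round $s-1$ if $j=0$, and in round $s-2$ otherwise.

We need several affine functions of $(y,\omega)$.

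- Let $\theta_t=y_1$ for even $t$ and $\theta_t=1-y_1$ for odd $t$. Write $[a,b]_t=a(1-\theta_t)+b\theta_t$, so that $[a,b]_{t+1}=[b,a]_t$.
- Let $\psi_1,\dots,\psi_{q-2}$ be the functions $y_2-\frac12,\dots,y_\mu-\frac12,\omega_1,\dots,\omega_n$, each divided by $10q$. Let $\psi_{q-1}$ be minus their sum. On $Y$, $|\psi_j|\le0.1$.
- Let $\lambda_l=\omega_l$ for $1\le l\le n$, and $\lambda_0=-\sum_l\omega_l$. On $Y$, $|\lambda_l|\le\frac12$.
- For $\sigma\in\{0,1\}^\mu$ and $0\le l\le n$, let
$$\Delta_{\sigma l}=\sum_{i:\sigma_i=0}y_i+\sum_{i:\sigma_i=1}(1-y_i)+(-1)^{\sigma_1}\lambda_l .$$

Note that $\sum_l\Delta_{\sigma l}=0$ when $y=\sigma$.

For $2\le i,t\le17$, Table 1 defines $\varphi^i_{tj}(y,\omega)$, the value prescribed for $\xi_{tj}$ in phase $i$. For $i\in\{0,1\}$, put $\varphi^i_{t0}=18.5$ and $\varphi^i_{tj}=22.5$ for $j\ge1$.

**Table 1:** The functions $\varphi^i_{tj}$ (congruences are modulo 16)

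| | $j=0$ | $j\ge1$ |
|---|---|---|
| $i=t$ | $[28,12]_t$ | $[-2,42]_t+\psi_j$ |
| $i\equiv t-1$ | $r^{-1}[-2,12]_i$ | $[-2,47]_t$ |
| $i\equiv t-2$ | $[27,10]_t$ | $r^{-2}[-2,12]_i$ |
| otherwise | $[27,10]_t$ | $[-2,47]_t$ |

For $i\ge2$, let $\Sigma_i$ be the affine space on which $\pi$ is the $i$-th unit vector and $\xi=\varphi^i(y,\omega)$. It has dimension $q$, with coordinates $(\eta,y,\omega)$.

Finally, for $t\ge0$, let $v_t$ be the point with

$$\eta=20r^t,\qquad (y,\omega)=o,\qquad \xi=\varphi^{\langle t\rangle}(o),\qquad \pi_{\langle t\rangle}=1.$$

### 3.2 Constraints

Every phase $i$ has the constraints

$$|\xi_{tj}-\varphi^i_{tj}(y,\omega)|\le1000(1-\pi_i)\quad\text{for all }t,j. \tag{8}$$

A phase $i\ge2$ also has, for each successor $\chi$ of $i$,

$$\chi\ge\bar\xi_i-30\theta_i,\qquad \chi\ge\xi_{i0}-30(1-\theta_i), \tag{9}$$

and

$$4\bar\xi_i+11\xi_{i0}\le299+\pi_i. \tag{10}$$

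A phase $i\in\{0,1\}$ has instead

$$\|(y,\omega)-o\|_\infty\le1-\pi_i,\qquad\text{and, for }i=0\text{ only,}\quad\eta\le19+\pi_0. \tag{11}$$

For every $U\in\mathcal U_i$ and every $e\in\{1-\theta_i\}\cup\{\Delta_{\sigma l}:\sigma_1=i,\ 0\le l\le n\}$, it also has

$$U+\Lambda e\ge\alpha\pi_i,\qquad\text{where }\alpha=(U+\Lambda e)(v_i). \tag{12}$$

The last constraints belong to no phase:

$$\eta+D\le\Lambda\Delta_{\sigma l}\quad\text{for all }\sigma,l. \tag{13}$$

Averaging (13) over $l$, with $\sigma=y$, gives $\eta\le-D$ whenever $y$ is binary.

We write (8)–(13) as linear inequalities $g(x)\ge0$, $g\in G$. Let $R_t$ be the set of points of $\mathcal B$ that satisfy them, the equation $\sum_i\pi_i=1$, and the cuts of $\mathcal U_0,\dots,\mathcal U_{t-1}$.

**Proposition 3** *For $i\ge2$, the constraints of phase $i$ hold with equality on $\Sigma_i$. The constraints (8)–(11) of the other phases hold strictly at the points of $\Sigma_i$ with $(y,\omega)\in Y$ and $\eta\le18$. For every $t\ge0$, $v_t$ satisfies the constraints of phase $\langle t\rangle$ with equality, and all other constraints of $G$ strictly.*

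*Proof* The claims on (8) and (11) are immediate, since $|\varphi^i_{tj}|\le47$ on $Y$.

On $\Sigma_i$ we have $\bar\xi_i=[-2,42]_i$ and $\xi_{i0}=[28,12]_i$, and every successor of $i$ equals $[-2,12]_i$. This gives equality in (9) and (10).

On $\Sigma_{i'}$ with $i'\ne i$, for $(y,\omega)\in Y$, Table 1 gives

$$\bar\xi_i\le[-2,47]_i,\qquad\xi_{i0}\le[27,10]_i,\qquad\chi\ge[-1.8,24]_i \tag{14}$$

for every successor $\chi$ of $i$. The right-hand sides of (9) are then at most $[-2,17]_i$ and $[-3,10]_i$. The left-hand side of (10) is at most $[289,298]_i$. So these constraints are strict.

At $v_0$ and $v_1$ we have $\chi\ge16.65$. The right-hand sides of (9) are $7.5$ and $3.5$, and the left-hand side of (10) is $293.5$.

Finally, at every $v_t$ we have $U\ge-20$, $e\ge\frac12$, and $\Delta_{\sigma l}\ge\frac12$. So (13) is strict and the left-hand side of (12) is positive. In particular, $\alpha>0$. □

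**Proposition 4** *The point $v_t$ is the unique maximizer of $\eta$ over $R_t$. The cuts of $R_t$ active at $v_t$ are: none for $t=0$; $\eta\le17+\pi_1$ for $t=1$; and $\eta\le r^t\xi_{tj}$, $0\le j\le q-1$, for $t\ge2$.*

*Proof* For $t=0$, (11) gives $\eta\le20$, with equality only if $\pi_0=1$. Then (8) and (11) determine the point. The case $t=1$ follows in the same way from $\eta\le17+\pi_1$. The other cuts of $\mathcal U_0$ are slack at $v_1$ because $22.5r^2>18$.

Let $t\ge2$. The cut $\eta\le17+\pi_1$ is slack at $v_t$. Consider a cut $\eta\le r^s\xi_{sj}$ that appeared in round $b<t$, and evaluate its right-hand side at $v_t$.

- If $s=t$, it is $20r^t$.
- If $s=t+1$, it is $22.5r^{t+1}>20r^t$.
- If $s<t$ and $t\not\equiv b\pmod{16}$, it is at least $18.5r^s>20r^t$.
- If $t\equiv b\pmod{16}$, it is $5r^b>20r^{b+16}\ge20r^t$.

So $v_t\in R_t$, with the stated active cuts. On $R_t$,

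$$15\eta\le r^t(4\bar\xi_t+11\xi_{t0})\le r^t(299+\pi_{\langle t\rangle})\le300r^t. \tag{15}$$

Equality forces $\pi_{\langle t\rangle}=1$, so the point is in $\Sigma_{\langle t\rangle}$ by (8). It also forces $\xi_{tj}=20$ for all $j$. By Table 1, $\theta_t=\frac12$ and all $\psi_j=0$, that is, $(y,\omega)=o$. □

**Proposition 5** *Let $x\in\mathcal B$ have binary $y$. If $x$ satisfies the constraints of phase $\langle t\rangle$ and the cuts active at $v_t$, then it satisfies the cuts of $\mathcal U_t$.*

*Proof* For $t\le1$, use (12) and $\alpha\pi_t\ge0$. If $\theta_t=1$, take $e=1-\theta_t$. Otherwise $y_1=t$, and we average over $e=\Delta_{\sigma l}$ with $\sigma=y$.

For $t\ge2$, use (9). If $\theta_t=0$, then $\eta\le r^t\bar\xi_t\le r^t\chi$. If $\theta_t=1$, then $\eta\le r^t\xi_{t0}\le r^t\chi$. □

## 4 Separation

We must show that round $t$ removes no later optimum $v_s$. Since the next cuts depend on the cone at $v_s$, we must also retain enough points near it. Let $R'_t$ be the face of $R_t$ on which $\pi_i=0$ for all $i\in\{0,1\}$ with $i<t$.

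### 4.1 Later Optima of a Different Phase

**Proposition 6** *Let $s>t$ and $\langle s\rangle\ne\langle t\rangle$. Every $x\in R'_{t+1}$ close enough to $v_s$ is a convex combination, with weights at least $3^{-\mu}$, of points $x^\sigma\in\mathcal B$, $\sigma\in\{0,1\}^\mu$. Each $x^\sigma$ has $y=\sigma$ and the same $\pi$ as $x$. It satisfies the constraints of phase $\langle t\rangle$ and the cuts active at $v_t$.*

*Proof* Near $v_s$ we have $y\in[\frac13,\frac23]^\mu$, $|\xi_{ij}|\le23$, $\pi_{\langle t\rangle}\le\frac12$, and $0\le\eta\le20r^t$. The weights are those of the product distribution on $\{0,1\}^\mu$ with mean $y$. Write $\theta=\theta_t(x)$ and $a=\theta_t(\sigma)\in\{0,1\}$, so that $a$ has mean $\theta$.

Let $t\le1$. Keep $\eta$, $\xi$, and $\pi$, and replace $\omega$ by $a\omega/\theta$, which is within its bounds when $x$ is near $v_s$. Since $\pi_t=0$, only (12) needs checking. We have $U\ge0$ because $x\in R_{t+1}$, so it suffices that $\Delta_{\sigma'l}(x^\sigma)\ge0$ when $\sigma'_1=t$. If $a=0$, this holds because $\omega$ has become zero. If $a=1$, it holds because $\sigma\ne\sigma'$.

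Let $t\ge2$. Put

$$H=\eta/r^t,\qquad f_j=\xi_{tj}-H\in[0,23],\qquad \delta=\min_\chi\chi-H,$$

where $\chi$ ranges over the successors of $t$. The cuts of $\mathcal U_t$ give $\delta\ge0$. Let $\bar f$ be the average of $f_1,\dots,f_{q-1}$. By (9),

$$\bar f\le\delta+30\theta,\qquad f_0\le\delta+30(1-\theta).$$

Define

$$f^a_j=f_j\,\frac{\delta+30a}{\delta+30\theta}\quad(j\ge1),\qquad f^a_0=f_0\,\frac{\delta+30(1-a)}{\delta+30(1-\theta)},$$

$$H^a=H-\frac{4(\bar f^a-\bar f)+11(f_0^a-f_0)}{15}.$$

In $x^\sigma$, set $\eta=r^tH^a$ and $\xi_{tj}=H^a+f^a_j$, and increase every successor of $t$ by $H^a-H$. Keep $\omega$, $\pi$, and the other coordinates of $\xi$. These formulas are affine in $a$ and return the coordinates of $x$ at $a=\theta$. So the mean of $x^\sigma$ is $x$.

The active cuts hold because $f^a_j\ge0$. Constraints (9) hold because $\bar f^a\le\delta+30a$ and $f_0^a\le\delta+30(1-a)$. The left-hand side of (10) is unchanged. Finally, $|f_j^a-f_j|\le46$ and $|H^a-H|\le46$, so all coordinates of $\xi$ stay within $[-115,115]$. This gives (8) and $x^\sigma\in\mathcal B$. □

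### 4.2 Later Optima of the Same Phase

The threshold enters in the next proposition.

**Proposition 7** *Let $s>t\ge2$ and $\langle s\rangle=\langle t\rangle$. Let $G'\subseteq G$ consist of fewer than $2^{\mu-1}(n+1)$ constraints, none of phase $\langle t\rangle$. Then $v_s$ is interior, relative to $\Sigma_{\langle t\rangle}$, to the convex hull of finitely many points of $\Sigma_{\langle t\rangle}\cap\mathcal B$. These points have binary $y$ and $|\eta|\le\Lambda$, and they satisfy strictly both $G'$ and the cuts active at $v_t$.*

*Proof* All our points will have $\eta<9$. By Proposition 3, only (12), (13), and the cuts need checking. Note that $\varphi^i_{tj}\ge-2.5$ on $Y$.

First take the points with $\eta=-\Lambda$ and $(y,\omega)$ a vertex of $Y$. There, every cut has slack at least $\Lambda-3$, and $e,\Delta_{\sigma l}\ge-\frac12$. So the cuts and all the constraints (12) and (13) are strict.

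We add two more points. Give a constraint that contains $\Delta_{\sigma l}$ the label $(\{\sigma,\mathbf 1-\sigma\},l)$. There are $2^{\mu-1}(n+1)$ labels, so some label $(\{\sigma,\mathbf 1-\sigma\},l_0)$, with $\sigma_1=0$, does not occur in $G'$. Let $\omega$ be given by $\lambda_l(\omega)=\nu$ for all $l\ne l_0$. It is within its bounds.

Take the points of $\Sigma_{\langle t\rangle}$ above $(\sigma,\omega)$ and $(\mathbf 1-\sigma,-\omega)$. Set $\eta=-3r^t$ at the one with $\theta_t=0$, and $\eta=11r^t$ at the other. By the first line of Table 1, the cuts active at $v_t$ are strict at both.

At both points, every function $\Delta_{\sigma'l}$ that occurs in $G'$ is at least $\nu$, and every $U\in\mathcal U_0\cup\mathcal U_1$ exceeds $-12$. Since $\Lambda\nu=D+100$, the labeled constraints of $G'$ are strict.

There remains (12) with $e=1-\theta_i$. It is strict where $\theta_i=0$. Where $\theta_i=1$, the successors of $i$, which are successors of $i+16$, are at least 12 by Table 1 and (14). So $U\ge12r-\eta>0$, and it is strict there too.

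The midpoint of the two points is $(\eta,y,\omega)=(4r^t,o)$. So the convex hull contains the pyramid with this apex and base $\{-\Lambda\}\times Y$. The point $v_s$ is interior to it, because $0<20r^s\le20r^{t+16}<4r^t$. □

### 4.3 The CCOP

Proposition 6 allows no inactive constraints. We therefore divide the slack of each constraint of $G$ into more parts than the budget can reach.

Let $k$ be a budget, $N=2\max\{k(0),k(q)\}+1$, and $\Gamma$ a positive integer that bounds $|g|$ on $\mathcal B$ for all $g\in G$. We add variables $\bar y_i\in[0,1]$, and $w_{gl}\in[-4\Gamma,4\Gamma]$ for $g\in G$ and $1\le l\le N$. The rows are

$$\sum_i\pi_i=1,\qquad y_i+\bar y_i=1,\qquad\sum_{l}w_{gl}=g(x), \tag{16}$$

$$w_{gl}\ge0, \tag{17}$$

$$|w_{gl}-w_{g,l+1}|\le3^\mu\cdot12\Gamma(1-\pi_i),\qquad l<N,\ 0\le i\le17. \tag{18}$$

The pairs $\{y_i,\bar y_i\}$ are SOS1, the bounds on $x$ are $\mathcal B$, and the objective is $\eta$. After the singleton variables are translated, this is a CCOP with rational data. Equations (16) are always active, so complementarity means that $y$ is binary. We omit $\bar y$ from the notation.

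For a point $x$, let $\hat x=(x,w)$ with $w_{gl}=g(x)/N$.

**Theorem 3** *Suppose that $k(q)<2^{\mu-1}(q-\mu)$. The CCOP (16)–(18) is feasible and has $z^*\le-D$. In every round of the method with budget $k$, the unique optimum is $\hat v_t$, and $z_t=20r^t>0$. The same holds if $Q_{t+1}$ is any polytope between the right-hand side of (5) and $Q_t\cap K(Q_t,\hat v_t,\emptyset)$.*

*Proof* The points with $\eta=-\Lambda$ in the proof of Proposition 7 give feasible solutions, and (13) gives $z^*\le-D$.

Consider the constraints active at $\hat v_t$, taken as equations. By Proposition 3, they define $\{\hat x:x\in\Sigma_{\langle t\rangle}\}$ when $t\ge2$. When $t\le1$ they define a point, since (12) determines $\eta$. Hence $q(\hat v_t)=q$ for $t\ge2$, and $q(\hat v_t)=0$ otherwise.

Let $O_t=\{(x,w)\in P:x\in R_t\}$. Let $I_t$ consist of the points of $O_t$ that have $x\in R'_t$ and satisfy (18) without the factor $3^\mu$. We prove by induction that:

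(a) $Q_t\subseteq O_t$;

(b) for every $s\ge t$, $Q_t$ contains all points of $I_t$ close enough to $\hat v_s$.

Both hold for $t=0$. Assume them for $t$. Then $\hat v_t\in Q_t$, and by Proposition 4 and (18) it is the unique optimum. It is not in $X$. Moreover,

$$T(I_t,\hat v_t)\subseteq T(Q_t,\hat v_t)\subseteq T(O_t,\hat v_t).$$

The second inclusion and Proposition 5 show that the cuts of $\mathcal U_t$ are valid for $K(Q_t,\hat v_t,\emptyset)$. This gives (a) for $t+1$.

For (b), fix $s>t$ and one of the finitely many sets $J$ within the budget. We may drop from $J$ the rows active at $\hat v_t$, so each row of $J$ contains at most two of the variables $w$. It suffices to write every point of $I_{t+1}$ near $\hat v_s$ as a convex combination of points of $T(I_t,\hat v_t)\cap P_J\cap X$.

The cone $T(I_t,\hat v_t)$ is described by:

- equations (16) and constraints on $\pi$ alone;
- (17) for the constraints $g$ of phase $\langle t\rangle$;
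- $|w_{gl}-w_{g,l+1}|\le12\Gamma(1-\pi_{\langle t\rangle})$ for all $g$ and $l$;
- the cuts active at $v_t$.

*Case 1: $\langle s\rangle\ne\langle t\rangle$.* Let $(x,w)$ be the given point, and take the points $x^\sigma$ of Proposition 6. We define $w^\sigma$ one constraint $g$ at a time.

If $g$ is of phase $\langle t\rangle$, then $g(x)>0$ near $v_s$. Multiply $w_{g1},\dots,w_{gN}$ by $g(x^\sigma)/g(x)$. This factor lies in $[0,3^\mu]$, because the numbers $g(x^\sigma)$ are nonnegative and the weights are at least $3^{-\mu}$.

For any other $g$, some variable $w_{gl}$ occurs in no row of $J$, because $N>2|J|$. Add $g(x^\sigma)-g(x)$ to it and keep the others.

The points $(x^\sigma,w^\sigma)$ have mean $(x,w)$ and satisfy (16). Also $|w^\sigma_{gl}|\le3\Gamma$ and $\pi_{\langle t\rangle}\le\frac12$, so they lie in $X$ and in $T(I_t,\hat v_t)$. A row of $J$ either has an unchanged slack, or is a row (18) whose left-hand side was multiplied by at most $3^\mu$. In the latter case it holds by the definition of $I_{t+1}$.

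*Case 2: $\langle s\rangle=\langle t\rangle$.* Here $t\ge2$. Let $G'$ be the set of constraints $g$ for which $J$ contains a row (17). Then $|G'|\le k(q)<2^{\mu-1}(n+1)$. Take the points $p$ of Proposition 7. The points $\hat p$ satisfy strictly the rows of $J$, the active cuts, and the bounds on $\eta$, $\xi$, and $w$.

Let $a\in I_{t+1}$ be near $\hat v_s$, and let $b\in\Sigma_{\langle t\rangle}$ have the same $(\eta,y,\omega)$ as $a$. Then $b$ is a convex combination of the points $p$. So $a$ is a convex combination of the points $\hat p+(a-\hat b)$.

Each of these has the $(\eta,y,\omega)$ of $p$ and the $\pi$ of $a$. As $a-\hat b$ is small, it lies in $X\cap P_J$ and satisfies the active cuts. The other constraints of $T(I_t,\hat v_t)$ have zero slack at both $\hat p$ and $\hat b$. So they have the same slack at $\hat p+(a-\hat b)$ as at $a$, and they hold. This proves (b) for $t+1$. □

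*Proof of Theorem 1* Sufficiency follows from Theorem 2, since (5) implies (7). If $k(q)<\kappa(q,\rho)$ for some $q$, then $q\ge2$, and Theorem 3 with $\mu=\min\{\rho,q-1\}$ gives a run that does not converge. □

In Theorem 3 the method closes at most the fraction $20/(20+D)$ of the initial gap, and $D$ is arbitrary.

## 5 CCOP with Nonnegative Data

The rows in [10] are knapsacks with nonnegative coefficients. This restriction does not lower the threshold.

**Theorem 4** *If $k(q)<\kappa(q,\rho)$ for some $q$, then for every integer $D\ge1$ there is a CCOP with $A\ge0$, $\beta>0$, $c\ge0$, and at most $\rho$ complementary pairs, on which the method with budget $k$ closes at most the fraction $20/(20+D)$ of the initial gap.*

*Proof* Write the translated instance of Theorem 3 with variables $0\le a\le u$ and rows $f(a)\ge0$. Let $C$ be the sum of the entries of $u$. Add a variable $a_0\in[0,C]$, and put $\tau=C-a_0-\sum_{j\ge1}a_j$.

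The new rows are $\tau\ge0$ and $f+L\tau\ge0$. The new objective is $\eta-\Omega\tau$, whose constant term is immaterial. For large $L$ and any $\Omega>0$, the data have the required signs. On the hyperplane $\tau=0$, the polytope, the rows, and $X$ are copies of the old ones. So the proof of (b) is unchanged, provided that the optimum is still $\hat v_t$.

There is a constant $B_1$ such that

$$g\ge-B_1\tau\quad(g\in G),\qquad|y_i+\bar y_i-1|\le B_1\tau \tag{19}$$

are valid for the new $P$. Let

$$B=(31+\Lambda\mu)B_1,\qquad\gamma_t=B(1+r+\dots+r^t)\le10B,$$

and take $\Omega>10B+B_1$. We replace (a) by the claim that $U\ge-\gamma_b\tau$ on $Q_t$ for all $U\in\mathcal U_b$ with $b<t$.

Given this claim, the proof of Proposition 4 yields $\eta\le20r^t+(10B+B_1)\tau$ on $Q_t$. Since $\hat v_t\in Q_t$, every optimum has $\tau=0$. It then lies in $O_t$ and equals $\hat v_t$.

Those inequalities of (19) and of the claim that are tight at $\hat v_t$ hold on $T(Q_t,\hat v_t)$. On $T(Q_t,\hat v_t)\cap X$, each $y_i$ is therefore within $B_1\tau$ of 0 or 1. For $U\in\mathcal U_t$, the proof of Proposition 5 now gives

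$$U\ge-(1+\Lambda\mu)B_1\tau\quad(t\le1),\qquad U\ge-(\gamma_{t-1}+31B_1r^t)\tau\quad(t\ge2).$$

In both cases $U\ge-\gamma_t\tau$, which completes the induction.

Finally, (13) and (19) give $\eta\le-D+(1+\Lambda\mu)B_1\tau$ at every feasible point. So $z^*\le-D$. □

## 6 Summary of Conclusions and Further Research

For the method of Definition 1:

- Convergence on all instances requires exactly $2^{q-2}$ inactive rows at a vertex whose bases need $q\ge2$ cuts. With one complementary pair, the number is $q-1$.
- The active constraints alone suffice on runs with $q\le1$. One inactive knapsack at a time extends this guarantee to $q\le2$, and no further.
- No constant budget suffices, even with one complementary pair and nonnegative data.

The results suggest that a separation routine should look at more inactive rows as cuts accumulate in the basis. Three questions that we leave open are:

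- the exact budget for finite convergence, which lies between $\kappa(q,\rho)$ and $h(q,\rho)$;
- the threshold when inactive cuts may also be consulted;
- the threshold for CCOP with general integer variables.
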